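# Doubly robust likelihood ratio intervals for a monotone treatment effect curve of arbitrary local shape

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doss (2025) found the null limit law of a doubly robust likelihood ratio statistic for the value of a monotone dose-response curve, assuming that the curve is locally an odd power function. The law depends on the power, and the adaptive version of his interval rests on a conjecture. We remove the assumption on local shape. If the hypothesized value is moved a fixed fraction of the way toward the isotonic estimate, the statistic is asymptotically dominated by one explicit law for all monotone curves continuous at the dose of interest. Thus a fixed dilation of the likelihood ratio interval has uniformly valid coverage, including at kinks and thresholds. Its length adapts to each curve. In white noise, its expected length is at most 4.3 times that of the best honest 95% interval for that curve. The previous guarantee was 14.4, and our factor tends to 1 as the confidence level increases. We also find the tail exponents of Doss's limit laws, which proves his conjectured ordering in the far tail.

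## 1 Introduction

Let $\theta_0$ be the nondecreasing dose-response curve of a continuous treatment, and fix a dose $a_0$. We seek a confidence interval for $t_0=\theta_0(a_0)$ from observational data. Doss [Dos25] fits isotonic regressions to doubly robust pseudo-outcomes, with and without the constraint $\theta(a_0)=t$. His statistic $S_n(t)$ is the difference of the residual sums of squares. His main result, Theorem 3.5, assumes that
$$\theta_0(a)-t_0=\{\rho+o(1)\}\operatorname{sign}(a-a_0)|a-a_0|^\beta\qquad(a\to a_0),\tag{1}$$
and concludes that $S_n(t_0)\to_d\kappa\,\mathbb D_\beta$, where $\kappa$ is a variance.

This leaves two difficulties. First, the critical value depends on $\beta$. Doss's adaptive procedure uses an upper bound on $\beta$ and a stochastic ordering of the laws $\mathbb D_\beta$ that he observed in simulations. Second, (1) requires the same behaviour on both sides of $a_0$. At a threshold dose, where $\theta_0(a)=(a-a_0)_+$, the statistic diverges (Remark 3.2), so no fixed critical value works.

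One change resolves both. Let $\hat t$ be the isotonic estimate of $t_0$, fix $\gamma\in(0,1)$, and test the value $t$ with $S_n(t+\gamma(\hat t-t))$. The resulting interval is the likelihood ratio interval dilated about $\hat t$ by the factor $1/(1-\gamma)$. We prove the following.

1. **A universal bound (Theorem 3.1).** With no condition like (1), the studentized statistic is asymptotically stochastically at most
$$Z_\gamma=2\int_\gamma^1\sup_{s\ge0}\{W(s)-cs\}\,dc,\tag{2}$$
where $W$ is standard Brownian motion. The bound is doubly robust, uniform, and best possible over our model.
2. **Nearly optimal length at each curve (Theorems 3.2 and A.2).** Under (1), the length has order $n^{-\beta/(2\beta+1)}$. In Gaussian models it is within an explicit factor of the optimum for the individual curve. That factor tends to 1 as the level $1-\alpha$ tends to 1.
3. **The tails of $\mathbb D_\beta$ (Theorem 3.3).** We compute the tail exponent for every $\beta\in(0,\infty]$ and show that it is strictly monotone.

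The full ordering conjecture is not proved here, and our interval does not need it. When the curve is constant on a neighbourhood of $a_0$, we use a window of $m=o(n)$ observations and obtain the rate $m^{-1/2}$, not $n^{-1/2}$.

Section 2 sets up the problem and Section 3 gives the main results. Appendix A treats white noise and contains the key argument. Appendix B handles the causal remainders, and Appendix C states the cited tools.

### 1.1 Literature on adaptive inference for monotone functions

The pseudo-outcomes come from [KMMS17], and their isotonic regression from [WGC20]. Likelihood ratio intervals for monotone functions originate in [BW01]. The score in Lemma 3.1 is a form of the Lagrange multiplier of [GJ15].

Several methods address unknown flatness. The critical values of [DHZ21] depend on the local smoothness, or on a specified range for it. The bootstrap of [CJN24] adapts to an integer flatness order below a known bound. In [MSK23], limits with general convex drifts are derived for triangular arrays, and intervals are obtained when the limit is symmetric. Our Proposition 3.1 is in the same spirit. Confidence bands such as those of [Düm03] need no local shape condition, but pay a logarithmic factor.

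The closest result without a local shape condition is that of Cai, Low and Xia [CLX13], for Gaussian white noise and regression without confounding. Their interval is *honest*, meaning that it has the stated coverage for every monotone function. In white noise its expected length is within a constant factor of the best possible at each function. Their equation (18) gives the factors 14.40 at level 95% and 12.67 at level 99%. We obtain 4.3 and 3.4. We use their benchmark, and our lower bounds follow their two-point argument.

## 2 Causal notation and problem setup

### 2.1 Notation

We observe i.i.d. copies $O_1,\dots,O_n$ of $O=(L,A,Y)\sim P_0$, consisting of confounders, treatment and outcome. The law $P_0$ may depend on $n$. Our conclusions therefore hold uniformly over any class on which the assumptions hold uniformly.

Write $P_L$ for the law of $L$, $\mathbb P_n$ for the empirical measure, and $\mathbb G_n=\sqrt n(\mathbb P_n-P_0)$. Let $\mu_0(l,a)=E(Y\mid L=l,A=a)$. The normalized propensity $g_0(\cdot,a)$ is the density of $L$ given $A=a$ with respect to $P_L$. The target curve is $\theta_0(a)=\int\mu_0(l,a)\,dP_L(l)$.

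The distribution function $F_0$ of $A$ is continuous. Then $U=F_0(A)-F_0(a_0)$ is uniform on an interval of length one, and $A=a(U)$ almost surely, where $a(u)=F_0^{-1}(F_0(a_0)+u)$. For $u>0$ set
$$\psi_\pm(u)=|\theta_0(a(\pm u))-t_0|,$$
with $\psi_\pm(u)=\infty$ if $\pm u$ is not interior to the range of $U$. Finally, $\Phi$ is the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

#### 2.1.1 Limit distribution notation

Call $(f_\pm,\sigma_\pm)$ *admissible* if $\sigma_\pm\in(0,1]$ and the functions $f_\pm:(0,\infty)\to[0,\infty]$ are nondecreasing, finite near zero, and not both identically zero. For independent standard Brownian motions $W_\pm$, define
$$x_\pm(s)=\sigma_\pm W_\pm(s)+\int_0^sf_\pm,\qquad G_\pm(c)=\sup_{s\ge0}\{cs-x_\pm(s)\},\qquad H(c)=G_-(-c)-G_+(c).\tag{3}$$
Let $I=(-f_-(\infty),f_+(\infty))$. Almost surely, $H$ decreases continuously and strictly from $+\infty$ to $-\infty$ on $I$, and is infinite outside $I$ (Appendix A). Let $\hat c$ be its zero, and put
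$$S(c)=2\int_c^{\hat c}H(u)\,du\in[0,\infty].$$

When $\sigma_\pm=1$ and $f_\pm(s)=s^\beta$, the law of $S(0)$ is Doss's $\mathbb D_\beta$; see Appendix A.2. We read $s^\infty$ as $0$ for $s<1$ and $\infty$ for $s>1$. Thus $\mathbb D_\infty$ corresponds to no drift on a symmetric interval.

### 2.2 Causal assumptions

Under consistency, positivity and no unmeasured confounding, $\theta_0(a)$ is the mean potential outcome at dose $a$. These conditions supply the causal interpretation. The theorems concern the statistical parameter defined above.

### 2.3 Method setup

For $\eta=(\mu,g)$, let
$$\xi(O;\eta)=\frac{Y-\mu(L,A)}{g(L,A)}+\int\mu(l,A)\,dP_L(l).$$
The observed pseudo-outcomes use estimators $\hat\eta=(\hat\mu,\hat g)$ and the empirical law of $L$.

We also allow cross-fitting, with a fixed number of folds whose sizes are of order $n$. Each fold uses nuisance estimates from the other folds and its own empirical law of $L$. The pseudo-outcomes are then pooled.

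Sort the observations by treatment, giving index $0$ to the last one with $A_i\le a_0$. Write $y_j$ and $U_j$ for the pseudo-outcome and the value of $U$ at index $j$. Keep the indices $-m_-\le j\le m_+$, where $m_\pm$ is the smaller of an integer $m=m_n$ and the number of points available on that side. Define
$$Q_n(t)=\min\Big\{\sum_j(y_j-\vartheta_j)^2:\ \vartheta\text{ nondecreasing},\ \vartheta_0=t\Big\},\qquad S_n(t)=Q_n(t)-Q_n(\hat t),$$
where $\hat t$ minimizes $Q_n$. For $m=n$ this is exactly Doss's statistic.

Choose integers $k_n\to\infty$ with $k_n=o(n)$. Let $\hat\kappa$ be the larger of the sample variances of $y_1,\dots,y_{k_n}$ and of $y_{-1},\dots,y_{-k_n}$. For a critical value $q$, our interval is
$$C_n=\{t:\ S_n(t+\gamma(\hat t-t))\le\hat\kappa q\}.\tag{4}$$

## 3 Causal isotonic regression

### 3.1 Modeling assumptions

Define the effective sample size
$$N=N_n=\sup\{x\in(0,m]:\ \sqrt x\,\max_\pm\psi_\pm(x/n)\le1\}.$$
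Below, $K$ is a fixed constant. A condition involving $h_n$ is required for every sequence $h_n\to0$ with $nh_n\to\infty$. The pair $\eta_\infty=(\mu_\infty,g_\infty)$ is nonrandom.

**Assumption N1.** We have $|\hat\mu|,|\mu_\infty|\le K$ and $1/K\le\hat g,g_\infty\le K$. In addition, one of the following holds.

- (a) With probability tending to one, $\hat\mu$ and $\hat g$ lie in suitably measurable classes $\mathcal F_\mu,\mathcal F_g$ obeying these bounds. Both classes have covering numbers satisfying $\log\sup_Q\mathcal N(\epsilon,\cdot,L_2(Q))\le K\epsilon^{-V}$ for a fixed $V<2$.
- (b) The pseudo-outcomes are cross-fitted. In this case N2 and N3 apply to each fold.

**Assumption N2.** Almost surely $(\mu_\infty-\mu_0)(g_\infty-g_0)=0$, and
$$\frac1{h_n}\int_{-h_n}^{h_n}\int\{(\hat\mu-\mu_\infty)^2+(\hat g-g_\infty)^2\}(l,a(u))\,dP_L(l)\,du\to_p0.$$

**Assumption N3.** Let $b(u)=\int|(\hat\mu-\mu_0)(\hat g-g_0)|(l,a(u))\,dP_L(l)$, with $b=0$ outside the range of $U$. For both signs,
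$$\sup_{N/n\le h\le2m/n}\ \frac{h^{-1}\int_0^hb(\pm u)\,du}{N^{-1/2}+\psi_\pm(h/4)}\to_p0.$$

**Assumption CM.** We have $1/K\le F_0(a_0)\le1-1/K$ and $1/K\le g_0\le K$. As $x\to\infty$, $E(Y^21_{\{|Y|>x\}}\mid A=a)\to0$ uniformly in $a$ and $n$. There are $\kappa_\pm\in[1/K,K]$ such that
$$\sup_{0<u<h_n}\big|\operatorname{Var}\{\xi(O;\eta_\infty)\mid U=\pm u\}-\kappa_\pm\big|\to0.$$
We write $\kappa=\max(\kappa_-,\kappa_+)$.

**Assumption M.** The curve $\theta_0$ is nondecreasing, $\psi_\pm(h_n)\to0$, $m\to\infty$, and $N/n\to0$.

Assumption M implies $N\to\infty$. Suppose that $P_0$ is fixed and $F_0$ is strictly increasing near $a_0$. If $m\to\infty$ and $m=o(n)$, then M holds for **every nondecreasing curve continuous at $a_0$**. If $m=n$, it holds for every such curve that is not constant near $a_0$.

**Remark 3.1.** Take $m=n$, and assume (1) and $F_0'(a_0)>0$. Then $N\asymp n^{2\beta/(2\beta+1)}$. Condition N3 follows from global consistency together with the product rate $o_p(n^{-\beta/(2\beta+1)})$ on a fixed neighbourhood, as in [Dos25, Assumption N2 and Remark 3.1]. Our nuisance and moment conditions are not formally weaker than Doss's. We ask for local consistency, control at intermediate distances, and uniform integrability.

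### 3.2 Estimators

The estimate and the statistic are both determined by the score
$$\Lambda_n(t)=y_0-t+\max_{0\le k\le m_-}\sum_{j=1}^k(y_{-j}-t)-\max_{0\le k\le m_+}\sum_{j=1}^k(t-y_j),$$
which is continuous and strictly decreasing.

**Lemma 3.1.** *We have $Q_n'=-2\Lambda_n$. Hence $\Lambda_n(\hat t)=0$, the function $S_n(t)=2\int_t^{\hat t}\Lambda_n$ is convex, and $C_n$ is an interval.*

*Proof.* Given $\vartheta_0=t$, the two sides are optimized separately. For $\vartheta_j\ge t$,
$$(y_j-\vartheta_j)^2=(y_j-t)^2-2\int_t^\infty(y_j-u)1_{\{\vartheta_j>u\}}\,du.$$
Each set $\{j\ge1:\vartheta_j>u\}$ has the form $\{j>k\}$. The right side therefore contributes at least
$$\sum_{j\ge1}(y_j-t)^2-2\int_t^\infty\max_k\sum_{j>k}(y_j-u)\,du.$$
The largest maximizing $k$ is nondecreasing in $u$, so this bound is attained. Its derivative is $2\max_k\sum_{j=1}^k(t-y_j)$. The left side is symmetric, and index $0$ contributes $(y_0-t)^2$. ∎

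### 3.3 Estimator limit distributions

Rescale by setting
$$t(c)=t_0+c\sqrt{\kappa/N},\qquad H_n(c)=\frac{\Lambda_n(t(c))}{\sqrt{\kappa N}},\qquad \bar f_{n,\pm}(s)=\sqrt{N/\kappa}\ \psi_\pm(Ns/n),$$
with $\bar f_{n,\pm}(s)=\infty$ for $s>m/N$. If $\hat c_n$ is the zero of $H_n$, then
$$\hat t=t(\hat c_n),\qquad S_n(t(c))/\kappa=2\int_c^{\hat c_n}H_n.$$
Without (1) there need not be a limit law, but we can describe all subsequential limits.

**Proposition 3.1.** *Assume N1–N3, CM and M. Then $\hat\kappa/\kappa\to_p1$. Every subsequence has a further subsequence along which, for some admissible $(f_\pm,\sigma_\pm)$:*

1. *$\bar f_{n,\pm}\to f_\pm$ at continuity points, and $\kappa_\pm/\kappa\to\sigma_\pm^2$;*
2. *on a suitable probability space, almost surely $H_n(c)\to H(c)$ for all real $c$.*

The proof is in Appendix B. On that probability space, monotonicity gives $\hat c_n\to\hat c$ and locally uniform convergence on $I$. Together with Fatou's lemma, this yields
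$$S_n(t(c))/\kappa\to S(c)\ \text{ locally uniformly on }I,\qquad \liminf_nS_n(t(c))/\kappa\ge S(c)\ \text{ for all }c.\tag{5}$$

**Remark 3.2.** Let $P_0$ be fixed, with $F_0'(a_0)>0$ and $\kappa_-=\kappa_+$. Under (1) with $m=n$, (5) recovers $S_n(t_0)\to_d\kappa\mathbb D_\beta$. For a locally constant curve with $m=o(n)$, it gives the limit $\kappa\mathbb D_\infty$.

For $\theta_0(a)=(a-a_0)_+$ with $m=n$, we have $f_-\equiv0$. Lemma 3.2 below shows that $Z_\gamma\uparrow\infty$ as $\gamma\downarrow0$. Hence $S(0)=\infty$ and $S_n(t_0)\to_p\infty$.

### 3.4 Likelihood ratio asymptotics

**Theorem 3.1.** *Assume N1–N3, CM and M. For every $\gamma\in(0,1)$ and $q>0$,*
$$\limsup_{n\to\infty}P\big\{S_n\big(t_0+\gamma(\hat t-t_0)\big)>\hat\kappa q\big\}\le P(Z_\gamma>q).\tag{6}$$
*In particular, if $P(Z_\gamma>q)\le\alpha$, then $\liminf_nP(t_0\in C_n)\ge1-\alpha$. The supremum of the left side of (6), over all models satisfying the assumptions for some $K$, equals the right side.*

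*Proof.* It suffices to work along a subsequence from Proposition 3.1. Since $\hat c\in I$ and $0$ lies in the closure of $I$, we have $\gamma\hat c\in I$. By (5), the statistic divided by $\hat\kappa$ converges in law to $S(\gamma\hat c)$. Theorem A.1 gives $P\{S(\gamma\hat c)\ge q\}\le P(Z_\gamma\ge q)$, and $Z_\gamma$ has no atoms by Lemma 3.2. This proves (6).

For sharpness, take no confounders, $\hat\mu=0$, $\hat g=1$, $m=n$, and $A$ uniform on $(-\frac12,\frac12)$. Let $a_0=0$ and $\theta_0(a)=n^{-1/4}1_{\{a>0\}}$. Use normal errors with variance $1$ on the left and $\sigma_+^2<1$ on the right. The limit has $f_-\equiv0$, $f_+\equiv1$ and $\sigma_-=1$.

Here $G_+(c)=\infty$ for $c\ge1$. As $\sigma_+\downarrow0$, $G_+(c)\to0$ for each $c<1$. Since $G_-(-1)>0$, it follows that $\hat c\to1$. Dominated convergence gives $S(\gamma\hat c)\to2\int_\gamma^1G_-(-c)\,dc$, which has the law of $Z_\gamma$. ∎

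The sharpness example uses unequal one-sided variances. We do not identify the exact worst case when $\kappa_-=\kappa_+$.

**Lemma 3.2.** *Let $(v_i)$ be a Poisson process on $(0,\infty)$ with intensity $dv/v$, carrying independent $\chi_1^2$ marks $X_i$. Then, jointly in $\gamma$,*
$$Z_\gamma\overset d=\sum_ik_\gamma(v_i)X_i,\qquad k_\gamma(v)=\frac{(v-\gamma)_+^2-(v-1)_+^2}{v^2}.$$
*In particular $Z_\gamma$ has no atoms. Moreover, $P(Z_\gamma>q)\le\alpha$ for each of*
$$q=\log(1/\gamma)\log(e/\alpha)\qquad\text{and}\qquad q=\Big(\sqrt{2\log(1/\alpha)}+\sqrt{\log(1/\gamma)}\Big)^2.\tag{7}$$

The proof is in Appendix A.1. The series allows simulation of exact quantiles, while (7) needs no simulation. For example, doubling the likelihood ratio interval with critical value $2.77$ gives asymptotic coverage at least 95%.

### 3.5 Adaptation of the length

Fix $q$ with $P(Z_\gamma>q)\le\alpha$. Define $\delta_{n,\pm}$ and $\delta_n$ by
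$$n\int_0^{m/n}(\delta_{n,\pm}-\psi_\pm(u))_+^2\,du=\kappa q,\qquad \delta_n=\delta_{n,-}+\delta_{n,+}.$$
The numbers $\delta_{n,\pm}$ are one-sided versions of the local modulus of [CLX13].

**Theorem 3.2.** *Assume N1–N3, CM and M.*

*(a) We have $\delta_n\asymp N^{-1/2}$, and for every finite $M$,*
$$\limsup_nE\min\Big(\frac{|C_n|}{\delta_n},M\Big)\le\frac{1+\sqrt{8/q}}{1-\gamma}.$$
*In particular, $|C_n|=O_p(N^{-1/2})$.*

*(b) Suppose also that $m=n$, $\eta_\infty=(\mu_0,g_0)$ and $\kappa_-=\kappa_+$, and that $Y$ given $(L,A)$ is normal with variance in $[1/K,K]$. Let $C_n'$ be any intervals with asymptotic coverage at least $1-\alpha$ along every sequence of laws that satisfies M and differs from $P_0$ only in $\mu_0$. Then*
$$\liminf_n\frac{E|C_n'|}{\delta_n}\ge\frac1{\sqrt q}\int_0^{\sqrt q}\Phi(z_\alpha-x)\,dx.$$

The proof is in Appendix B. The ratio of the two bounds does not depend on the curve:
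$$\mathcal R=\frac{\sqrt q+\sqrt8}{(1-\gamma)\int_0^{\sqrt q}\Phi(z_\alpha-x)\,dx}.\tag{8}$$

Take $\gamma=1/5$ and the first choice in (7). For $\alpha=0.05$, we have $\sqrt q\approx2.536$ and the integral is about $1.564$, so $\mathcal R<4.3$. For $\alpha=0.01$, these numbers are $3.004$ and $2.181$, so $\mathcal R<3.4$.

Now let $\alpha\to0$, with $\gamma=1/z_\alpha$ and the second choice in (7). Then $z_\alpha\le\sqrt q\sim z_\alpha$, and the integral is at least $z_\alpha-(2\pi)^{-1/2}$. Therefore $\mathcal R\to1$.

### 3.6 Comparison with known flatness

**Theorem 3.3.** *For $0<\beta<\infty$, let $\lambda_\beta>1$ be the unique solution of*
$$(\lambda^2-1)\Big(\frac{\lambda-1}2\Big)^{1/\beta}=\frac{2\beta}{2\beta+1},\tag{9}$$
*and let $\lambda_\infty=\sqrt2$. For every $\beta\in(0,\infty]$,*
$$\lim_{x\to\infty}x^{-1}\log P(\mathbb D_\beta>x)=-\lambda_\beta/2.$$
*The map $\beta\mapsto\lambda_\beta$ is strictly decreasing. Hence, if $\beta<\beta'\le\infty$, then $P(\mathbb D_\beta>x)<P(\mathbb D_{\beta'}>x)$ for all sufficiently large $x$.*

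The proof is in Appendix A.2. As a numerical illustration, dividing the 99% quantile of $\chi_1^2$ by $\lambda_\beta$ gives $3.90$, $4.21$ and $4.47$ for $\beta=1,2,5$. Doss's simulated 99% quantiles are $3.89$, $4.19$ and $4.45$.

The theorem also measures the cost of giving up (1). In the limit model, compare our interval with Doss's interval for known $\beta$. With the last choice of $\gamma$ and $q$ above, the ratio of lengths tends in probability to $\lambda_\beta^{\beta/(2\beta+1)}$ as $\alpha\to0$. This is about $1.19$ for $\beta=1$, and $2^{1/4}$ for $\beta=\infty$.

# Appendices

## A Monotone regression in white noise

Put $\|w\|=\sup_{s\ge0}|w(s)|/(1+s)$. Let $\Theta$ be the space of continuous paths with $w(0)=0$ and $w(s)=o(s)$ at infinity, under this norm. Write $G(c;w,f)=\sup_s\{cs-w(s)-\int_0^sf\}$.

**Lemma A.1.** *Let $f_n,f$ be nondecreasing and $[0,\infty]$-valued, with $f$ finite near zero and $f_n\to f$ at continuity points. Let $w\in\Theta$, and let $w_n$ be continuous with $\|w_n-w\|\to0$. If $c<f(\infty)$, then $G(c;w,f)$ is finite and attained, and $G(c;w_n,f_n)\to G(c;w,f)$.*

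This gives the properties of $H$ stated after (3). The functions $G_\pm$ are finite and convex below $f_\pm(\infty)$. Their maximizers are positive by the law of the iterated logarithm at zero, so they are strictly increasing there. They diverge as $c\uparrow f_\pm(\infty)$. When that endpoint is finite, this follows from $\inf_sW_\pm(s)=-\infty$.

**Theorem A.1.** *For every admissible $(f_\pm,\sigma_\pm)$, every $\gamma\in(0,1)$ and every $x>0$,*
$$P\{S(\gamma\hat c)\ge x\}\le P(Z_\gamma\ge x).$$

For $q>0$ and $r\ge0$, define
$$J_q=\{c:S(c)\le q\},\qquad d_\pm(r)^2=\int_0^\infty(r-f_\pm)_+^2,\qquad\delta_\pm=\sup\{r:d_\pm(r)^2\le q\}.$$
The model $dY(a)=\theta(a)\,da+n^{-1/2}dW(a)$ on $[-\frac12,\frac12]$ is a case of (3). Take $\sigma_\pm=1$, $c=\sqrt n(t-\theta(0))$, and $f_\pm(s)=\sqrt n|\theta(\pm s)-\theta(0)|$ for $s<\frac12$, with $f_\pm=\infty$ afterwards.

**Theorem A.2.** *For every admissible $(f_\pm,\sigma_\pm)$,*
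$$E|J_q|\le(1+\sqrt{8/q})(\delta_-+\delta_+).$$
*In the white noise model, if $P(Z_\gamma>q)\le\alpha$, the dilated interval is honest at level $1-\alpha$ for every $n$. At each nondecreasing $\theta$, its expected length is at most $\mathcal R$ times that of any other honest interval.*

### A.1 White noise proofs

*Proof of Lemma A.1.* Choose $c<c'<f(\infty)$. There is a constant $C$ such that $\int_0^sf_n\ge c's-C$ for all $s$ and all large $n$, and likewise for $f$. All the suprema can therefore be restricted to one compact interval. The limiting objective is upper semicontinuous, so its supremum is attained.

If $s_n\to s$, Fatou's lemma gives $\liminf\int_0^{s_n}f_n\ge\int_0^sf$. This proves the upper bound on the limit. For $s<\tau:=\sup\{s:f(s)<\infty\}$, bounded convergence gives $\int_0^sf_n\to\int_0^sf$. The limiting supremum can be taken over $[0,\tau)$, which proves the lower bound. ∎

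*Proof of Theorem A.1.* We reveal the right side first, and then read the left side outward from zero. Whenever the running estimate reaches a new level, the relevant running maxima start afresh. Brownian scaling then allows us to change the range of integration without changing the law of the remaining contribution.

**Step 1: stopping times.** Put $X=-x_-$. Let $\mathcal F_s$ be generated by all of $W_+$ and by $W_-$ up to time $s$. For $c>0$, define
$$R_s(c)=\sup_{r\le s}\{X(r)-cr\},\qquad T(c)=\inf\{s:X(s)-cs\ge G_+(c)\}.$$
Thus $H(c)=R_\infty(c)-G_+(c)$. The stopping times $T(c)$ are nondecreasing in $c$, finite for $c<\hat c$, and infinite for $c>\hat c$.

Suppose $T=T(c)$ is finite. Since $X$ has no upward jumps, $R_T(c)=X(T)-cT=G_+(c)$. Consequently
$$R_T(u)=X(T)-uT\quad(0<u\le c),\qquad R_T(u)\le G_+(u)\quad(u\ge c).\tag{10}$$
For the first identity, add the nondecreasing function $(c-u)r$ to $X(r)-cr$. The second holds because $R_T$ is nonincreasing and $G_+$ is nondecreasing.

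**Step 2: a pathwise bound.** Fix $c_0>0$, $\varrho>1$ and an integer $p$. Set $c_k=c_0\varrho^k$, $T_k=T(c_k)$ for $0\le k\le p$, and $T_{p+1}=\infty$. Define
$$I_k=[\gamma c_k,c_{k+1}],\qquad \Delta_k=2\int_{I_k}\{R_{T_{k+1}}(u)-R_{T_k}(u)\}\,du\ge0.$$
We claim that
$$S(\gamma\hat c)\le\Delta_0+\dots+\Delta_p\qquad\text{on }\{c_0/\gamma<\hat c<c_{p+1}\}.\tag{11}$$
Let $l$ be the last index with $T_l<\infty$, so that $c_l\le\hat c$. Given $u\in[\gamma\hat c,\hat c)$, choose $j$ with $c_j\le u<c_{j+1}$. Then $0\le j\le l$, and (10) gives
$$H(u)\le R_\infty(u)-R_{T_j}(u)=\sum_{k=j}^l\{R_{T_{k+1}}(u)-R_{T_k}(u)\}.$$
For each $k$ in this sum, $\gamma c_k\le\gamma\hat c\le u<c_{k+1}$, so $u\in I_k$. Integrating over $u$ proves (11).

**Step 3: backward induction.** We show that, on $\{T_k<\infty\}$,
$$P(\Delta_k+\dots+\Delta_p>x\mid\mathcal F_{T_k})\le P(Z_{\gamma/\varrho}>x)\quad\text{for all real }x.\tag{12}$$
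For a path $w$, write $\mathcal Z_k(w)=2\int_{I_k}\sup_s\{w(s)-us\}\,du$. Since $I_k=c_{k+1}[\gamma/\varrho,1]$, Brownian scaling shows that $\mathcal Z_k(W)$ has the law of $Z_{\gamma/\varrho}$ for every $k$.

Let $X'$ follow $X$ until $T_{k+1}$, and then continue with the increments of an independent standard Brownian motion $\widetilde W$. Define $R'$ from $X'$, and put
$$\Delta'=2\int_{I_k}\{R'_\infty(u)-R_{T_k}(u)\}\,du.$$
Every $u\in I_k$ is at most $c_{k+1}$. The first identity in (10) therefore gives
$$\Delta'=\Delta_k+1_{\{T_{k+1}<\infty\}}\mathcal Z_k(\widetilde W).$$
On $\{T_{k+1}=\infty\}$ all later $\Delta_j$ vanish. On its complement, condition on $\mathcal F_{T_{k+1}}$ and apply the induction hypothesis. It follows that, given $\mathcal F_{T_k}$, the sum in (12) is stochastically at most $\Delta'$. For $k=p$ this needs no hypothesis, since $T_{p+1}=\infty$.

The drift of $X'$ is nonpositive. Hence $X'(T_k+s)-X'(T_k)\le M(s)$, where $M$ is a continuous martingale with $\sigma_-^2s\le\langle M\rangle_s\le s$. By the Dambis–Dubins–Schwarz theorem, $M=W'\circ\langle M\rangle$ for a standard Brownian motion $W'$ independent of $\mathcal F_{T_k}$. For $u>0$,
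$$R'_\infty(u)-R_{T_k}(u)\le\sup_s\{M(s)-us\}\le\sup_s\{W'(s)-us\}.$$
Thus $\Delta'\le\mathcal Z_k(W')$, which proves (12).

**Step 4: conclusion.** Since $\{T_0<\infty\}\subset\{\hat c>0\}$, (11) and (12) give
$$P\{S(\gamma\hat c)>x,\ c_0/\gamma<\hat c<c_{p+1}\}\le P(\hat c>0)\,P(Z_{\gamma/\varrho}>x).$$
Let $p\to\infty$, then $c_0\downarrow0$, then $\varrho\downarrow1$. This yields
$$P\{S(\gamma\hat c)>x,\ \hat c>0\}\le P(\hat c>0)\,P(Z_\gamma\ge x).$$
Exchanging the two sides replaces $H(c)$ by $-H(-c)$ and gives the same inequality for $\hat c<0$. The statistic vanishes if $\hat c=0$. Add the two inequalities, and let the threshold increase to $x$. ∎

*Proof of Lemma 3.2.* If the faces of the concave majorant of $W$ have slopes $v_i$ and lengths $\ell_i$, then $\sup_s\{W(s)-cs\}=\sum_i\ell_i(v_i-c)_+$. Integrating and using (C1) gives the series. Conditioning on everything except one mark with positive coefficient shows that there are no atoms.

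Put $\ell=\log(1/\gamma)$. For each $c>0$, the variable $2c\sup_s\{W(s)-cs\}$ is standard exponential. Thus $Z_\gamma/\ell$ is an average of standard exponentials, and $EZ_\gamma=\int k_\gamma(v)\,dv/v=\ell$. For $q\ge\ell$, Jensen's inequality gives
$$P(Z_\gamma>q)\le E(Z_\gamma/\ell-q/\ell+1)_+\le e^{1-q/\ell}.$$
This proves the first choice in (7).

For $0<\lambda<1$, convexity and $0\le k_\gamma\le1$ give
$$\log Ee^{\lambda Z_\gamma/2}=\int\{(1-\lambda k_\gamma(v))^{-1/2}-1\}\frac{dv}v\le\ell\{(1-\lambda)^{-1/2}-1\}\le\frac{\ell\lambda}{2(1-\lambda)}.$$
Markov's inequality with $\lambda=1-\sqrt{\ell/q}$ yields $P(Z_\gamma>q)\le\exp\{-(\sqrt q-\sqrt\ell)^2/2\}$. This proves the second choice. ∎

*Proof of Theorem A.2.* If $\delta_+=0$, then $f_+\equiv0$ and $\sup J_q\le0$. Suppose $\delta_+>0$. Since $d_+(r)/r$ is nondecreasing,
$$d_+(r)\le\sqrt q\,r/\delta_+\quad(r<\delta_+),\qquad d_+(r)\ge\sqrt q\,r/\delta_+\quad(r>\delta_+).\tag{13}$$
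For $v>0$, let
$$B=\sup_s\{-\sigma_-W_-(s)-vs\}+\sup_s\{\sigma_+W_+(s)-vs\}.$$
Then $EB\le1/v$. For $u\ge0$, (3) gives $-H(v+u)\ge\int(u-f_+)_+-B$. Therefore
$$S(v+r)\ge-2\int_0^rH(v+u)\,du\ge d_+(r)^2-2rB.$$
By (13), this exceeds $q$ whenever $r>\delta_++2B\delta_+^2/q$. Choosing $v=\delta_+\sqrt{2/q}$ gives $E(\sup J_q)_+\le\delta_+(1+\sqrt{8/q})$. The lower endpoint is symmetric, so the first claim follows.

Honesty follows from Theorem A.1. Now let $C'$ be any honest interval, expressed on the scale $c$. Raise $\theta$ to at least $\theta(0)+r/\sqrt n$ on $[0,\frac12]$. The new function is monotone, has parameter value $c=r$, and is at standardized distance $d_+(r)$ from $\theta$. The Neyman–Pearson lemma gives $P_\theta(r\in C')\ge\Phi(z_\alpha-d_+(r))$. Integrate over $0<r<\delta_+$, use (13), and do the same on the left. We obtain
$$E_\theta|C'|\ge\frac{\delta_-+\delta_+}{\sqrt q}\int_0^{\sqrt q}\Phi(z_\alpha-x)\,dx.$$
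The dilated interval has length $|J_q|/(1-\gamma)$, so the ratio is at most (8). ∎

### A.2 Proof of Theorem 3.3

Throughout, $f_\pm(s)=f(s)=s^\beta$ and $\sigma_\pm=1$.

**Identification.** Doss defines $\mathbb D_\beta$ as $\int\{\hat\theta^2-(\hat\theta^0)^2\}$. Here $\hat\theta$ is the slope of the convex minorant of the path taking the value $x_\pm(s)$ at $\pm s$. The constrained slope $\hat\theta^0$ comes from the two one-sided minorants, truncated at zero as in [BW01].

Suppose $\hat c>0$. The negative parts of the two slopes agree, as do their upper level sets above $\hat c$. For almost every $c\in(0,\hat c)$, the upper level sets differ by an interval of length $G_-'(-c)+G_+'(c)=-H'(c)$. The integral is therefore $-\int_0^{\hat c}2cH'(c)\,dc=S(0)$. The case $\hat c<0$ is symmetric.

**Scaling.** Replacing $x_\pm(s)$ by $a\,x_\pm(\tau s)$ replaces $S(c)$ by $a^2\tau S(c/(a\tau))$. Taking $a=\tau^{-1/2}$ shows that the coefficient of the drift does not affect $\mathbb D_\beta$.

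For noise paths $w\in\Theta^2$, let $\mathcal D(w)=2\sup_c\int_0^cH$. This functional is continuous by Lemma A.1, because $H$ is monotone with limits $\pm\infty$. Take $a=\tau^{-\beta-1}$ and $\epsilon=\tau^{-\beta-1/2}$; if $\beta=\infty$, take $a=\epsilon$ and $\tau=1$. This gives $\mathcal D(\epsilon W)\overset d=\epsilon^2\mathbb D_\beta$.

By (C3), it now suffices to prove that, for $\lambda=\lambda_\beta$ and $w=(-\int_0^\cdot h_1,\int_0^\cdot h_2)$,
$$\lambda\mathcal D(w)\le\int(h_1^2+h_2^2),\tag{14}$$
with equality attainable at every positive value of the right side.

**The variational problem.** By symmetry, it is enough to bound $2\int_0^cH$ for $c>0$. On the left, $G_-(-u)\le\int(h_1-f-u)_+$. Thus
$$2\lambda\int_0^cG_-(-u)\,du-\int h_1^2\le\int\big[\lambda\{(h_1-f)_+^2-(h_1-f-c)_+^2\}-h_1^2\big]\le\lambda c\int\{(\lambda-1)c-2f\}_+.$$
To check the last inequality, view the integrand as a function of $h_1$. It is nonpositive below $f$ and convex on $[f,f+c]$. Above $f+c$ it is a concave quadratic whose vertex is at $\lambda c$.

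On the right, put $e=(c-f)_+/(1+\lambda)$. For $u\le c$, the set $\{c-e<u\}$ is a bounded initial interval. Hence $-G_+(u)\le\int_{\{c-e<u\}}(f+h_2-u)$. Integration gives
$$-2\lambda\int_0^cG_+(u)\,du-\int h_2^2\le-\int(h_2-\lambda e)^2-\frac\lambda{1+\lambda}\int(c-f)_+^2.$$

Adding the two bounds shows that $2\lambda\int_0^cH-\int(h_1^2+h_2^2)$ is at most
$$\lambda c^{2+1/\beta}\frac\beta{\beta+1}\left\{(\lambda-1)\Big(\frac{\lambda-1}2\Big)^{1/\beta}-\frac{2\beta}{(2\beta+1)(1+\lambda)}\right\},$$
with the limiting interpretation when $\beta=\infty$. This is zero by (9), which proves (14).

Every bound is an equality for $h_1=\lambda c\,1_{\{2f<(\lambda-1)c\}}$ and $h_2=\lambda e$. Indeed, $h_1-f$ exceeds $c$ on an initial interval and is nonpositive afterwards. Also $f+h_2$ is nondecreasing, and equals $c-e$ where $f<c$. Varying $c$ gives every positive value in (14).

**Monotonicity.** Equation (9) reads $\chi(\lambda,1/\beta)=0$, where
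$$\chi(\lambda,r)=\log(\lambda^2-1)+r\log\frac{\lambda-1}2+\log(1+r/2).$$
This function is strictly increasing in $\lambda$ and concave in $r$. Since $\chi(\sqrt2,r)<0$ for $r>0$, we have $\lambda_\beta>\sqrt2$ for finite $\beta$. Thus $\chi(\lambda_\beta,0)>0$. Concavity gives $\chi(\lambda_\beta,r)>0$ for $0\le r<1/\beta$, so $\lambda_{\beta'}<\lambda_\beta$ for $\beta'>\beta$. ∎

For the comparison of lengths, scaling with $\epsilon=q^{-1/2}$ and Lemma A.1 show that $|J_q|/q^{\beta/(2\beta+1)}$ tends in probability to a positive constant as $q\to\infty$. The $(1-\alpha)$-quantile of $\mathbb D_\beta$ is asymptotic to $2\log(1/\alpha)/\lambda_\beta$, and our critical value is asymptotic to $2\log(1/\alpha)$. This gives the stated ratio.

## B Causal estimator: remainder terms and proofs

Constants $C$ do not depend on $n$. Representing uniform order statistics by sums of exponentials, the strong law gives
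$$\max_{j\ge j_n}\big|n|U_{\pm j}|/j-1\big|\to_p0\qquad\text{whenever }j_n\to\infty,\tag{15}$$
where the maximum is over the available indices. Direct conditioning gives
$$E\{\xi(O;\eta)\mid A=a\}-\theta_0(a)=\int(\mu_0-\mu)(g_0/g-1)(l,a)\,dP_L(l).\tag{16}$$
By N2, this vanishes at $\eta_\infty$. Let $\xi_j$ be the value of $\xi(O;\eta_\infty)$ at sorted index $j$, and put $r_j=y_j-\xi_j$.

### B.1 Remainder terms

**Lemma B.1.** *Under N1–N3, CM and M, $k_n^{-1}\sum_{|j|\le k_n}r_j^2\to_p0$. Moreover, uniformly in $k\le m_\pm$,*
$$\Big|\sum_{j=1}^kr_{\pm j}\Big|\le o_p(1)\Big\{\frac{N+k}{\sqrt N}+\sum_{j=1}^k\psi_\pm(|U_{\pm j}|)\Big\}.$$

*Proof.* First assume N1(a), and work on the event that the estimators lie in their classes. Let $D_\eta=\xi(\cdot;\eta)-\xi(\cdot;\eta_\infty)$. In the original, unsorted labelling, observation $i$ has error
$$D_{\hat\eta}(O_i)+V_i,\qquad V_i=(\mathbb P_n-P_0)\hat\mu(\cdot,A_i).$$
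Let $J$ range over intervals $(0,h]$ and $[-h,0]$, and let $1_J$ denote the indicator of $U\in J$. The total error over $J$ is
$$\sum_iV_i1_J(O_i)+\sqrt n\,\mathbb G_n(D_{\hat\eta}1_J)+nP_0(D_{\hat\eta}1_J).\tag{17}$$
We show that the first two terms are $o_p\{(N+n|J|)/\sqrt N\}$ uniformly in $J$. Group the intervals by their lengths, using the cutoffs $h^{(l)}=2^lN/n$ for $l\ge0$.

**The first term.** Let $\bar V_i=\sup_{\mu\in\mathcal F_\mu}|(\mathbb P_n-P_0)\mu(\cdot,A_i)|$. For each fixed $a$, the class $\{\mu(\cdot,a)\}$ inherits the entropy bound. Removing the $i$th summand and applying (C2) conditionally on $A_i$ gives $E(\bar V_i\mid A_i)\le Cn^{-1/2}$.

The sum of the $\bar V_i$ over $|U|\le h$ therefore has mean at most $Ch\sqrt n$. Each group contributes at most $C\sqrt{N/n}$ to the expected normalized supremum. There are $O(\log(n/N))$ groups, so the total tends to zero.

**The second term.** The class $\{D_\eta1_J:|J|\le h\}$ has envelope $\mathcal E_h=C(1+|Y|)1_{\{|U|\le h\}}$, with $\|\mathcal E_h\|_2\asymp\sqrt h$ for $h\le1$. Its members are $C\mathcal E_h$-Lipschitz functions of $\mu$, $g$, $\int\mu\,dP_L$ and $1_J$. By Jensen's inequality, the averaged functions inherit the entropy bound of $\mathcal F_\mu$. The entropy integral $\mathcal J(\delta)$ of this class is thus bounded, and tends to zero with $\delta$, uniformly in $h$ and $n$.

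By the first inequality in (C2), the groups with $l>l_0$ contribute at most $C\sum_{l>l_0}2^{-l/2}$ to the expected normalized supremum. It remains to treat $h=h^{(l_0)}$ for fixed $l_0$.

Whenever $h\to0$ and $nh\to\infty$, N2, the bound on $g_0$, and truncation of $Y$ give
$$P_0(D_{\hat\eta}^21_{\{|U|\le h\}})=o_p(h).\tag{18}$$
Also, for every $x$,
$$E\max_i\mathcal E_h(O_i)^2\le x^2+nP_0(\mathcal E_h^21_{\{\mathcal E_h>x\}}),$$
so this expectation is $o(nh)$ by CM. Apply the second inequality in (C2) to the subclass with $L_2$ norm at most $\delta\|\mathcal E_h\|_2$. The resulting bound is $\{C\mathcal J(\delta)+o(1)\}\sqrt h$. By (18), this subclass contains all the $D_{\hat\eta}1_J$ with probability tending to one. Letting $\delta\downarrow0$ shows that the second term is $o_p(\sqrt N)$ for $|J|\le h^{(l_0)}$. Now let $l_0\to\infty$.

**The third term.** By (15), with probability tending to one, $|U_{\pm k}|\le h:=2\max(k,N)/n$ for all $k\le m_\pm$. By (16) and N3, the bias up to index $\pm k$ is at most
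$$o_p(1)\max(k,N)\{N^{-1/2}+\psi_\pm(h/4)\}.$$
If $k\le N$, then $\psi_\pm(h/4)\le\sqrt{2/N}$ by the definition of $N$. If $k>N$, then (15) gives $|U_{\pm j}|\ge h/4$ for $2k/3\le j\le k$. In that case
$$k\,\psi_\pm(h/4)\le3\sum_{j=1}^k\psi_\pm(|U_{\pm j}|).$$
The left intervals in (17) also include index $0$, but $r_0=O_p(1)$. This proves the partial sum bound.

**The squares.** Take $h=2k_n/n$. Since $\bar V_i\le2K$, the squares of the $V_i$ contribute $o_p(k_n)$. By (18) and (C2) applied to absolute values,
$$\mathbb P_n(|D_{\hat\eta}|1_{\{|U|\le h\}})=o_p(h)+O_p(\sqrt{h/n})=o_p(h).$$
On $|U|\le h$ we have $D_{\hat\eta}^2\le x|D_{\hat\eta}|+\mathcal E_h^21_{\{\mathcal E_h>x\}}$. Letting $x\to\infty$ proves the first claim.

Under N1(b), apply the bounds for (17) and for the squares to each fold, conditionally on the other folds. The nuisance classes are then singletons. Summing over the folds finishes the proof. ∎

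### B.2 Proof of Proposition 3.1

Put $\varepsilon_j=\xi_j-\theta_0(a(U_j))$. Given all treatments, these variables are independent, centred and uniformly square integrable. Lemma B.1, the law of large numbers, CM and M give $\hat\kappa/\kappa\to_p1$.

Helly's theorem gives a subsequence with $\bar f_{n,\pm}\to f_\pm$ and $\kappa_\pm/\kappa\to\sigma_\pm^2$. By the definition of $N$,
$$\bar f_{n,\pm}(1/2)\le\sqrt{2/\kappa},\qquad\max_\pm\bar f_{n,\pm}(2)\ge(2\kappa)^{-1/2}.$$
Hence the limit is admissible.

Define the random drifts $f_{n,\pm}(s)=\sqrt{N/\kappa}\,\psi_\pm(|U_{\pm\lceil Ns\rceil}|)$ for $s\le m_\pm/N$, and set them to $\infty$ afterwards. Fix $s>0$ and $\epsilon\in(0,1)$. By (15) and $N=o(n)$, with probability tending to one,
$$\bar f_{n,\pm}((1-\epsilon)s)\le f_{n,\pm}(s)\le\bar f_{n,\pm}((1+\epsilon)s).$$
Thus $f_{n,\pm}\to_pf_\pm$ at continuity points.

Let $x_{n,\pm}$ and $w_{n,\pm}$ be the linear interpolations of
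$$x_{n,\pm}(k/N)=\pm\frac1{\sqrt{\kappa N}}\sum_{j=1}^k(y_{\pm j}-t_0),\qquad w_{n,\pm}(k/N)=\pm\frac1{\sqrt{\kappa N}}\sum_{j=1}^k\varepsilon_{\pm j}.$$
Beyond $m_\pm/N$, set $x_{n,\pm}=\infty$, and continue $w_{n,\pm}$ using independent centred normal errors of variance $\kappa_\pm$.

Conditionally on the treatments, the Lindeberg functional central limit theorem gives $(w_{n,-},w_{n,+})\to_d(\sigma_-W_-,\sigma_+W_+)$ on compact intervals. The Hájek–Rényi inequality gives
$$P\Big\{\sup_{s\ge M}\frac{|w_{n,\pm}(s)|}{1+s}>\epsilon\Big\}\le\frac C{\epsilon^2M},$$
so the convergence holds in $\Theta^2$.

By Lemma B.1, for some $\epsilon_n\to_p0$ and all $s\le m_\pm/N$,
$$\Big|x_{n,\pm}(s)-w_{n,\pm}(s)-\int_0^sf_{n,\pm}\Big|\le\epsilon_n\Big(1+s+\int_0^sf_{n,\pm}\Big).$$
Drop the side subscript, and put $G_n(c)=\sup_s\{cs-x_n(s)\}$. For $\epsilon_n<1$,
$$G\big(c;w_n+\epsilon_ns,(1+\epsilon_n)f_n\big)-\epsilon_n\le G_n(c)\le G\big(c;w_n-\epsilon_ns,(1-\epsilon_n)f_n\big)+\epsilon_n.$$
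Skorokhod's representation and Lemma A.1 show that both bounds converge to $G(c)$, jointly for both sides and all $c<f(\infty)$. Finally,
$$H_n(c)=\frac{y_0-t_0}{\sqrt{\kappa N}}-\frac cN+G_{n,-}(-c)-G_{n,+}(c),$$
and $y_0-t_0=O_p(1)$. The finite-dimensional distributions of $H_n$ therefore converge on $I$.

The functions $H_n$ are monotone, and $H$ is continuous on $I$ with infinite limits at its ends. Hence $H_n\to_dH$ in the compact space of monotone extended-real functions, with convergence at continuity points. Skorokhod's representation gives the stated coupling. ∎

### B.3 Proof of Theorem 3.2

Work along a subsequence from Proposition 3.1. If $r<\delta_\pm$, then $r<f_\pm(\infty)$, and dominated convergence with (13) gives
$$\int(r-\bar f_{n,\pm})_+^2\to d_\pm(r)^2<q.$$
If $r>\delta_\pm$, Fatou's lemma shows that the lower limit exceeds $q$. Thus $\sqrt{N/\kappa}\,\delta_{n,\pm}\to\delta_\pm$. Admissibility gives $0<\delta_-+\delta_+<\infty$, so $\delta_n\asymp N^{-1/2}$.

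**(a)** We may include $\hat\kappa/\kappa\to1$ in the coupling. By (5) and convexity, almost surely
$$\limsup_n\sqrt{N/\kappa}\,|C_n|\le|J_q|/(1-\gamma).$$
The reverse Fatou lemma and Theorem A.2 give the bound.

**(b)** Let $v(l,a)$ be the conditional variance of $Y$. The conditional variance of the pseudo-outcome is then $\kappa(a)=\int(v/g_0)(l,a)\,dP_L(l)$. For $0<r<\delta_+$, put
$$\Delta(a)=(t(r)-\theta_0(a))_+1_{\{a\ge a_0\}},\qquad\mu_1(l,a)=\mu_0(l,a)+\frac{\Delta(a)\,v(l,a)}{\kappa(a)\,g_0(l,a)}.$$
The new curve $\theta_0+\Delta$ is nondecreasing and equals $t(r)$ at $a_0$. It satisfies M, because $\Delta=O(N^{-1/2})$ and its effective sample size is $O(N)$. Since $r<f_+(\infty)$, the perturbation is supported where $U=O(N/n)$.

Under $P_0$, given all $(L_i,A_i)$, the log likelihood ratio is normal with mean $-\Sigma/2$ and variance
$$\Sigma=\sum_i\frac{\Delta(A_i)^2\,v(L_i,A_i)}{\kappa(A_i)^2\,g_0(L_i,A_i)^2}.$$
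We have $E\Sigma=n\int\Delta(a)^2\kappa(a)^{-1}\,dF_0(a)\to d_+(r)^2$. Each summand is $O(1/N)$, so $\Sigma\to_pd_+(r)^2$. The Neyman–Pearson lemma now gives
$$\liminf_nP\{t(r)\in C_n'\}\ge\Phi(z_\alpha-d_+(r)).$$
The left side is symmetric. Integrating over $r$, and using Fatou's lemma and (13), proves the claim. ∎

## C Brownian motion and empirical process results

**(C1) The concave majorant [Gro83].** Let $v_i$ and $\ell_i$ be the slopes and lengths of the faces of the concave majorant of standard Brownian motion on $[0,\infty)$. The slopes form a Poisson process on $(0,\infty)$ with intensity $dv/v$. Given the slopes, the variables $\ell_iv_i^2$ are independent $\chi_1^2$.

**(C2) Maximal inequalities.** For a pointwise measurable class $\mathcal G$ with envelope $\mathcal E$, let
$$\mathcal J(\delta)=\int_0^\delta\sup_Q\sqrt{1+\log\mathcal N(\epsilon\|\mathcal E\|_{Q,2},\mathcal G,L_2(Q))}\,d\epsilon.$$
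Then $E\|\mathbb G_n\|_{\mathcal G}\le C\mathcal J(1)\|\mathcal E\|_2$ [vdVW96, Theorem 2.14.1]. If every member has $L_2$ norm at most $\delta\|\mathcal E\|_2$, where $0<\delta\le1$, then [CCK14, Theorem 5.2]
$$E\|\mathbb G_n\|_{\mathcal G}\le C\mathcal J(\delta)\|\mathcal E\|_2+\frac{C\mathcal J(\delta)^2\,\|\max_i\mathcal E(O_i)\|_2}{\delta^2\sqrt n}.$$

**(C3) Schilder's theorem [DS89, Theorem 1.3.27].** For planar Brownian motion $W$, the laws of $\epsilon W$ satisfy a large deviation principle on $\Theta^2$ with speed $\epsilon^{-2}$. The rate is $\frac12\int|w'|^2$ for absolutely continuous $w$, and infinite otherwise.
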